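\documentclass[twocolumn,prl]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}
\title{Stochastic Annealing by Exchange of Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thermal equilibrium at inverse temperature $\beta$ can be simulated exactly
from noisy energy changes, provided the errors $\xi$ are independent and have
one fixed, known distribution with $\langle e^{-\beta\xi}\rangle$ finite. We
prove this theorem of Ball, Fink and Bowler in a few lines, by exchanging the
error with an independent copy. Exchanging only part of the error gives their
other acceptance rules, with no complex analysis and no limiting argument. For
Gaussian errors, and two-sided exponential errors with decay rate at least
$\beta$, we also prove these rules optimal among exact rules which depend on
the estimate alone.
\end{abstract}

\maketitle

We revisit the problem of sampling a Boltzmann distribution when each proposed
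move comes with only an estimate of its energy change. Ball, Fink and Bowler
\cite{bfb} showed that a known error distribution can be compensated exactly
if it does not vary with the move and its left tail is light enough. They
reached their acceptance rules through an integral ansatz, a Wiener-Hopf
factorisation and a cancellation of poles, followed by limiting arguments for
the Gaussian rule and for their general rule. For the latter they also mention
a direct check, without displaying it. In this letter we obtain all of these
rules from the symmetry of $\max(x,y)$ in its two arguments.

The Gaussian rule is the earlier penalty method of Ceperley and Dewing
\cite{cd}, who verified it by evaluating error functions. Nicholls, Fox and
Muir Watt \cite{nfw} explained it by an involution of the noise, and Andrieu
and Vihola \cite{av} gave a general reversibility criterion for noisy
Metropolis ratios. The symmetry we use is not new in itself: it underlies
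pseudo-marginal sampling \cite{lls,ar}, where an estimate is stored with the
current state. Indeed the net acceptance probability in eq.~(\ref{exchange})
below is a case of the equilibrium pseudo-marginal acceptance probability
written down in \cite{av}. What we add is that the general rule of \cite{bfb}
is this expression in disguise, and that the other rules reduce to the general
one.

A move which changes the energy by $\Delta$ is reported as $x=\Delta+\xi$,
where the error $\xi$ is drawn afresh each time from a fixed density $f$. We
accept it with probability $A(x)$, so that its net acceptance probability is
\begin{equation}
K(\Delta)=\langle A(\Delta+\xi)\rangle .
\end{equation}
For symmetric attempt frequencies, detailed balance with respect to
$e^{-\beta E}$, $\beta>0$, is the requirement that
\begin{equation}
e^{-\beta E}K(E'-E)=e^{-\beta E'}K(E-E')  \label{balance}
\end{equation}
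for all $E,E'$. We call a bounded measurable rule $A$ \emph{exact} if it
satisfies eq.~(\ref{balance}), and \emph{admissible} if $0\le A\le1$. Without
noise, the Metropolis rule \cite{metropolis} $M(x)=\min(1,e^{-\beta x})$ is
both.

As noted in \cite{bfb}, the left tail of $f$ has to be restricted. If an
admissible exact rule has $A\ge\epsilon>0$ for $x\le x_0$, then
$\epsilon\Pr(\xi\le x_0-\Delta)\le K(\Delta)\le e^{-\beta\Delta}$.

We now prove the main theorem, in the generality of \cite{bfb}.
\emph{If $Z=\langle e^{-\beta\xi}\rangle$ is finite, then the rule}
\begin{equation}
A_\xi(x)=\frac1Z\int_{-\infty}^{\infty}M(x-y)\,e^{-\beta y}f(y)\,dy
\label{general}
\end{equation}
\emph{is exact, obeys $0<A_\xi\le1$, and tends to $1$ as $x\to-\infty$.}

The bounds and the limit hold because $A_\xi$ is an average of translates of
$M$. Since $M(x-y)e^{-\beta y}=e^{-\beta\max(x,y)}$, we have
$A_\xi(x)=Z^{-1}\langle e^{-\beta\max(x,\xi')}\rangle$, where $\xi'$ is an
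independent copy of $\xi$. Hence
\begin{equation}
e^{-\beta E}K(E'-E)=\frac1Z\left\langle
e^{-\beta\max(E'+\xi,\;E+\xi')}\right\rangle .  \label{exchange}
\end{equation}
Exchanging $E$ with $E'$ on the right merely exchanges $\xi$ with $\xi'$,
which leaves the average unchanged. This is eq.~(\ref{balance}), and the proof
is complete. As $K>0$, no move is lost, so an ergodic move set remains
ergodic.

The remaining rules come from copying only part of the error.
\emph{Let $\xi=L+R$ with $L,R$ independent and $\langle e^{-\beta R}\rangle$
finite. Then any bounded rule satisfying}
\begin{equation}
\langle A(x+L)\rangle=A_R(x)\quad\text{for all }x  \label{split}
\end{equation}
\emph{is exact.} Indeed, averaging over $L$ first gives
$K(\Delta)=\langle A_R(\Delta+R)\rangle$, and eq.~(\ref{exchange}) applies
with $R$ in place of $\xi$.

The Wiener-Hopf formula of \cite{bfb} is eq.~(\ref{split}) written in
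transforms. Following that paper we put $a(x)=e^{\beta x/2}A(x)$,
$g(y)=e^{-\beta y/2}f(y)$ and $\widetilde g(p)=\int e^{-py}g(y)\,dy$, and we
set $m(x)=e^{\beta x/2}M(x)=e^{-\beta|x|/2}$. A splitting of $\xi$ gives a
factorisation $\widetilde g=\widetilde g_L\widetilde g_R$, and
eq.~(\ref{split}) becomes
$\widetilde a(p)\widetilde g_L(-p)=c\,\widetilde m(p)\widetilde g_R(p)$, or
\begin{equation}
\widetilde a(p)=\frac{\beta}{\beta^2/4-p^2}\,\widetilde w(p),\qquad
\widetilde w(p)=c\,\frac{\widetilde g_R(p)}{\widetilde g_L(-p)},  \label{wh}
\end{equation}
with $c=\widetilde g_L(-\beta/2)/\widetilde g_R(\beta/2)$.

In this form the factors need not come from probability distributions, and
they need not be analytic. \emph{Let $g$ be integrable, and let
$\widetilde g=\widetilde g_L\widetilde g_R$ be any factorisation on the
imaginary axis, with $\widetilde g_L$ non-zero there. Then any bounded rule for
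which $a$ is integrable and satisfies eq.~(\ref{wh}) on that axis, with any
constant $c$, is exact.} To see this, note that eq.~(\ref{balance}) says that
the continuous function
\begin{equation}
k(\Delta)=e^{\beta\Delta/2}K(\Delta)=\int a(\Delta+y)\,g(y)\,dy  \label{k}
\end{equation}
is even. Its Fourier transform is
\begin{equation}
\widetilde k(p)=\widetilde a(p)\,\widetilde g(-p)
=c\,\widetilde m(p)\,\widetilde g_R(p)\,\widetilde g_R(-p),
\end{equation}
which is even, by the same exchange of the two copies of $R$. As in
\cite{bfb}, the admissibility of eq.~(\ref{wh}) must be checked case by case.

As a first example take $f(y)=\frac\gamma2e^{-\gamma|y|}$ with
$r=\beta/\gamma\le1$. Here $R$ and $-L$ are exponential variables of rate
$\gamma$, so that $A_R(x)=1$ for $x\le0$ and
$A_R(x)=(1+r)e^{-\beta x}-re^{-(\gamma+\beta)x}$ for $x>0$. Equation
(\ref{split}) reads
$\gamma\int_{-\infty}^xe^{-\gamma(x-y)}A(y)\,dy=A_R(x)$, and is solved by
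$A=A_R+A_R'/\gamma$. Thus
\begin{equation}
A(x)=\begin{cases}
1,&x\le0,\\
(1-r^2)e^{-\beta x}+r^2e^{-(\gamma+\beta)x},&x>0,
\end{cases}  \label{exponential}
\end{equation}
is exact, and it is admissible because $r\le1$.

For a centred Gaussian error of variance $\sigma^2$, let $L$ and $R$ be centred
Gaussians of variance $\sigma^2/2$, and put $u=\beta\sigma^2/2$. The weight
$e^{-\beta y}$ in eq.~(\ref{general}) just shifts the mean of $R$ to $-u$, so
that $A_R(x)=\langle M(x+u-R)\rangle=\langle M(x+u+L)\rangle$. We can
therefore read off from eq.~(\ref{split}) the exact and admissible rule
\begin{equation}
A(x)=M(x+u)=\min\left(1,e^{-\beta(x+\beta\sigma^2/2)}\right).
\label{gaussian}
\end{equation}
This completes the derivation of the four exact rules displayed in \cite{bfb}.

We turn to optimality, on which nothing above depends. Ball, Fink and Bowler
sought a rule with $A=1$ on a half-line $x<C$, and suggested from Liouville's
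theorem that eq.~(\ref{wh}) should be optimal. They did not claim a proof, and
under their conditions on the factors the suggestion can fail. Take
$f(y)\propto e^{\beta y/2}$ on $[0,1]$, so that
$\widetilde g\propto(1-e^{-p})/p$. Their conditions allow $\widetilde g_L=1$,
and eq.~(\ref{wh}) then gives $A_\xi$, which is below $1$ for all $x>0$. Yet
$M(x-\frac12)$ equals $1$ up to $x=\frac12$, and it is exact by eq.~(\ref{k}),
since its $a$ and $g$ are both symmetric about $\frac12$.

Optimality does hold under further hypotheses. By a \emph{kernel} we mean a
finite sum of finite measures and their distributional derivatives. Kernels
are determined by their Fourier transforms, which multiply under convolution.
Suppose that $g$ is integrable, that neither factor vanishes on the imaginary
axis, and that $1/\widetilde w$ is the transform of a kernel $v$, with $c$
chosen so that $\widetilde v(\beta/2)=1$. Any admissible exact rule has
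$K\le M$, so $k$ is integrable, and then so is $a$ by eq.~(\ref{k}). The
convolution $h=a*v$ satisfies
\begin{equation}
\widetilde k(p)=c\,\widetilde h(p)\,\widetilde g_R(p)\,\widetilde g_R(-p),
\label{h}
\end{equation}
so $h$ is even. The rule (\ref{wh}) corresponds to $h=m$. We have thereby
returned to the noiseless problem, and two conclusions follow.

\emph{If $v$ and $w$ are both kernels supported on $[0,\infty)$, then
eq.~(\ref{wh}) gives $A=1$ on $x<0$, and no admissible exact rule equals $1$ on
a longer half-line.} Here
$\widetilde w(\beta/2)=\widetilde v(\beta/2)=1$, and convolution with either
kernel looks only to the left. It therefore preserves the property of being
equal to $e^{\beta x/2}$ on $x<C$. Applied to $a=m*w$ with $C=0$, this gives
the first claim. A rule equal to $1$ on $x<C$ with $C>0$ would have
$h=e^{\beta x/2}$ on $(-C,C)$, which is not even, and this gives the second.

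\emph{If $v$ is a positive measure, $c>0$ and $g_R$ is a non-negative
integrable function, then at every $\Delta$ the value of $K$ given by
eq.~(\ref{wh}) is at least that of any admissible exact rule.} Indeed $A\le1$
gives $h\le e^{\beta x/2}$ almost everywhere, and evenness improves this to
$h\le m$. By eq.~(\ref{h}), $k$ is the convolution of $h$ with a non-negative
function, so it is largest when $h=m$.

Both examples meet these last hypotheses. In the exponential case
$\widetilde v(p)\propto1+\beta/(\gamma-\beta/2+p)$, which is the transform of
a point mass plus a decaying exponential. In the Gaussian case
$\widetilde v(p)=e^{u(\beta/2-p)}$, the transform of a point mass at $u$. The
rules (\ref{exponential}) and (\ref{gaussian}) are therefore optimal in the
sense of Peskun \cite{peskun} among admissible exact rules. In the Gaussian
case $h\le m$ even says that $A(x)\le M(x+u)$ almost everywhere. Ceperley and
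Dewing \cite{cd} conjectured that their rule was nearly optimal, having found
slightly better ones numerically with detailed balance imposed on a grid of
energy changes. No such gain survives when it is imposed for every $\Delta$.

Our argument shares the restrictions of the exact rules in \cite{bfb}: the
error distribution must be known and must not vary with the energy change.
Within them, eq.~(\ref{general}) has a plain meaning. The estimated energy of
the new state is compared, by the ordinary Metropolis rule, with a
Boltzmann-weighted fictitious estimate for the old one. The flux between the
two states then depends only on the higher of the two estimates, and so is the
same in both directions.

\end{document}
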